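# Exact Simulation of One Spiking Neuron Can Require Exponentially Many Sigmoidal Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of reproducing exactly the firing decision of a single spiking neuron is determined up to a polynomial factor. The neuron has triangular pulses and receives $n$ analog inputs in temporal coding. In the worst case $3^{n/2}\cdot n^{\pm O(1)}$ sigmoidal and threshold gates are necessary and sufficient, and $3^{n}\cdot n^{\pm O(1)}$ if only threshold gates are allowed. The lower bounds hold for arbitrary depth and arbitrary real weights. They apply to a neuron with equal weights and equal delays whose inputs arrive in a time window of constant length. Maass's lower bound for sigmoidal nets, which concerns a function with a gap between accepted and rejected inputs, is linear in $n$.

The bounds for a single neuron fail if one tolerates such a gap, or if the activation function has a nonconstant linear piece. A second exponential separation allows both. It compares small networks of non-leaky spiking neurons with nets of saturating gates, on an unbounded input domain.

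## 1 Definitions and Motivations

Maass [7] compares three generations of neural network models, whose units are threshold gates, gates with a continuous activation function such as $\sigma(y)=1/(1+e^{-y})$, and spiking neurons. A spiking neuron adds up the pulses caused by incoming spikes, and it fires when this potential reaches a threshold. It is of *type B* if the pulses are continuous and piecewise linear. In *temporal coding* an input $x_i$ is presented as one spike at time $T_{in}-x_i$.

Maass proves that $O(s)$ neurons of type B simulate exactly any threshold circuit with $s$ gates and inputs from $[0,1]^n$. He also shows that a single spiking neuron decides element distinctness with a gap. The same task requires $\Omega(n\log n)$ gates in a layered threshold circuit, and $\Omega(n)$ gates in a net with sigmoidal and threshold gates. The latter bound rests on a theorem of Sontag [12], and a version for noisy neurons appears in [8]. We know of no superlinear bound for simulating one spiking neuron by sigmoidal nets of unrestricted depth. For boolean inputs the known bounds are smaller still (see [6]).

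We ask for the cost of the *converse* of Maass's exact simulation. The firing time of a single neuron is known to have up to exponentially many linear pieces ([10], [11]). This alone gives no exponential lower bound, because small deep nets also produce exponentially many pieces. We look instead at the *directions* of the flat pieces of a decision boundary.

A *net* with $s$ gates and input $x\in\mathbf R^n$ computes, for $j=1,\dots,s$,

$$u_j=w_j\cdot x+c_j+\sum_{i<j}c_{ji}\,g_i,\qquad g_j=\gamma_j(u_j).$$

All weights are arbitrary reals, and each gate may have its own activation function $\gamma_j$. We call $w_j\in\mathbf R^n$ the *input vector* of gate $j$. The net outputs 1 if $g_s\ge\Theta$, and 0 otherwise. As in [7], no margin around $\Theta$ is required.

Let $\mathcal E$ be the field of meromorphic functions generated over $\mathbf C$ by all $e^{\lambda y}$ with $\lambda\in\mathbf C$. We call $\gamma:\mathbf R\to\mathbf R$ *purely exponential* if every nonempty open interval has a nonempty open subinterval on which $\gamma$ agrees with a member of $\mathcal E$. Examples are $\sigma$, $\tanh$, $\exp$ and the threshold function. Further examples are the sine and the floor function, for which arguments based on VC-dimension are unavailable. The linear saturated function $\pi(y)=\min(1,\max(0,y))$ is not purely exponential.

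Put $\Lambda(t)=\max(0,1-|t|)$ and $P_x(t)=\sum_{i=1}^n\Lambda(t-x_i)$. For an integer $1\le k\le n/3$ we define the *synchrony detection function* $SD_{n,k}:[0,2n/k]^n\to\{0,1\}$ by

$$SD_{n,k}(x)=1\iff \max_t P_x(t)\ge\theta,\qquad\text{where }\theta=k+\tfrac15 .$$

This is the firing decision of one neuron of type B with response function $\Lambda(t-1)$, unit weights and resting threshold $\theta$. It takes $k+1$ simultaneous pulses to make this neuron fire.

Theorems 2 and 3 give the following numbers of gates for computing $SD_{n,k}$ exactly.

| | threshold gates only | purely exponential gates |
|---|---|---|
| fixed $k\ge2$ | $\Theta(n^{2\lfloor 3k/2\rfloor})$ | $\Theta(n^{\lfloor 3k/2\rfloor})$ |
| $k=\lceil 2n/9\rceil$ | $\Omega(3^n/n)$ and $O(n3^n)$ | $\Omega(3^{n/2}/\sqrt n)$ and $O(n3^{n/2})$ |

The upper bounds use only $\sigma$ and threshold gates. Those in the last row hold for every neuron with $n$ triangular pulses.

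For threshold circuits it is a familiar observation that each boundary hyperplane must come from some gate (see e.g. [5]). Our main tool is a counterpart for analog gates, in which each boundary hyperplane comes from a *pair* of gates. Its closest relatives are the identifiability theorems of Sussmann [13], Fefferman [3], and Vlačić and Bölcskei [15], which describe when two tanh-nets compute the same function.

## 2 Simulation and Separation Results

### 2.1 Flat Pieces of Decision Boundaries

We use the following theorem of Ax [1]. *Let $y_1,\dots,y_m$ be complex-valued analytic functions on a connected open subset of $\mathbf R^d$ that are linearly independent over $\mathbf Q$ modulo constants. Then the transcendence degree of $\mathbf C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ over $\mathbf C$ is at least $m$ plus the rank of the Jacobian of $(y_1,\dots,y_m)$.*

Let $U\subseteq\mathbf R^d$ be an open ball. A net is *analytic on $U$* if each $\gamma_j$ belongs to $\mathcal E$ and takes finite real values on $u_j(U)$. Its restriction to a hyperplane that meets $U$ is again an analytic net. Two nonconstant functions $u,v$ are *linked* if $u=\alpha v+\beta$ for real constants $\alpha,\beta$.

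**Lemma 1** *Consider a net that is analytic on $U$. Let $v_1,\dots,v_p$ be some of its functions $u_j$, nonconstant and pairwise unlinked. Suppose that*

$$\ell+F_1(v_1)+\dots+F_p(v_p)=0\quad\text{on }U,\tag{1}$$

*where $\ell$ is affine and $F_i\in\mathcal E$ has no pole on $v_i(U)$. Then $\ell$ and all $F_i$ are constant.*

**Proof:** We work in the quotient field of the ring of complex-valued analytic functions on $U$. Choose a finite set $\Gamma\subset\mathbf C$ such that all $\gamma_j$ and $F_i$ lie in $\mathcal E_\Gamma=\mathbf C(e^{\lambda y}:\lambda\in\Gamma)$. This field is closed under differentiation.

Modulo constants, the functions $\lambda u_j$ with $\lambda\in\Gamma$ generate a finitely generated torsion-free additive group. Choose integer combinations $b_1,\dots,b_r$ of them that represent a basis, and put $z_l=e^{b_l}$. Each $e^{\lambda u_j}$ is a constant times a Laurent monomial in $z=(z_1,\dots,z_r)$. Hence all $g_j$ lie in $\mathbf C(z)$, and all $u_j$ and $b_l$ lie in $\mathbf C(x,z)$.

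For all but countably many real $\mu$, the functions $b_1,\dots,b_r,\mu x_1,\dots,\mu x_d$ are linearly independent over $\mathbf Q$ modulo constants. Their Jacobian has rank $d$. By Ax's theorem, they and their exponentials generate a field of transcendence degree at least $r+2d$. That field is generated by the $r+2d$ functions $x_i$, $z_l$ and $e^{\mu x_i}$. In particular $x_1,\dots,x_d,z_1,\dots,z_r$ are algebraically independent.

Let $\chi$ be a $\mathbf C$-linear functional on the span of $1,u_1,\dots,u_s$ with $\chi(1)=0$. By algebraic independence,

$$D_\chi=\sum_{l}\chi(b_l)\,z_l\,\frac{\partial}{\partial z_l}$$

is a well-defined derivation of $\mathbf C(x,z)$ that vanishes on $\mathbf C(x)$. It satisfies $D_\chi e^{\lambda u_j}=\lambda\chi(u_j)e^{\lambda u_j}$ for $\lambda\in\Gamma$. Therefore

$$D_\chi F(v_i)=\chi(v_i)\,F'(v_i)\qquad\text{for all }F\in\mathcal E_\Gamma .$$

Fix $i$. For $l\ne i$ the real functions $1,v_i,v_l$ are linearly independent. So there are such functionals $\chi_1,\dots,\chi_p$ with $\chi_l(v_i)=1$ for all $l$, and $\chi_l(v_l)=0$ for $l\neq i$. Applying $D_{\chi_1}\cdots D_{\chi_p}$ to (1) leaves only $F_i^{(p)}(v_i)=0$.

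Since $v_i(U)$ contains an interval, $F_i$ is a polynomial. A polynomial in $\mathcal E$ is constant, because the functions $y^me^{\lambda y}$ are linearly independent. Thus every $F_i$ is constant, and by (1) so is $\ell$. ∎

**Lemma 2** *Consider a net that is analytic on $U\subseteq\mathbf R^n$, $n\ge2$, and a hyperplane $H$ that meets $U$. Assume that the normal $\nu$ of $H$ lies in none of the spaces $\mathrm{span}(w_j,w_l)$. If a real combination $\alpha u_j+\beta u_l$ is constant on $U\cap H$, then it is constant on $U$.*

**Proof:** We use induction on $m=\max(j,l)$. Divide the nonconstant functions among $u_1,\dots,u_{m-1}$ into classes of linked functions, with representatives $v_1,\dots,v_p$. Collecting the gates of each class gives

$$\alpha u_j+\beta u_l=w\cdot x+c+\sum_{i=1}^pF_i(v_i)\quad\text{on }U,$$

where $w=\alpha w_j+\beta w_l$, and $F_i\in\mathcal E$ has no pole on $v_i(U)$.

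By the induction hypothesis the $v_i$ remain nonconstant and pairwise unlinked on $U\cap H$. Lemma 1, applied to the restricted net, shows that all $F_i$ are constant and that $w\cdot x$ is constant on $H$. Thus $w$ is a multiple of $\nu$. The assumption on $\nu$ forces $w=0$. ∎

A $\{0,1\}$-valued function $f$ has a *facet with normal $\nu\neq0$* if its domain contains an open ball, with some centre $x^*$, on which $f(x)=1$ holds exactly when $\nu\cdot x\ge\nu\cdot x^*$.

**Theorem 1** *Let $f$ be a function of $n\geq 2$ variables that has a facet with normal $\nu$. Let $\mathcal N$ be a net that agrees with $f$ almost everywhere.*

*a) If all activation functions of $\mathcal N$ are purely exponential, then $\nu\in\mathrm{span}(w_j,w_l)$ for some gates $j,l$.*

*b) If $\mathcal N$ is a threshold circuit, then $\nu$ is a multiple of some $w_j$.*

**Proof:** View the rounding of the output as an additional threshold gate with input vector 0. Let $U_0$ and $H$ be the ball and the hyperplane of the facet.

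Suppose that *part a)* fails. We construct balls $U_0\supseteq U_1\supseteq\cdots$ with centres on $H$, such that on $U_m$ the first $m$ gates agree with an analytic net. Given $U_{m-1}$, there are two cases.

- If $u_m$ is constant on $U_{m-1}$, then so is $g_m$. We replace $\gamma_m$ by this constant and keep the ball.
- Otherwise $u_m$ is nonconstant on $U_{m-1}\cap H$. This is Lemma 2 for the first $m$ gates, with $\gamma_m$ replaced by 0. So $u_m(U_{m-1}\cap H)$ contains an open interval $J$ on which $\gamma_m$ agrees with a member of $\mathcal E$. Choose $U_m$ with centre on $H$ so that $u_m(U_m)\subseteq J$.

On the last ball the rounded output is analytic and $\{0,1\}$-valued, hence constant. But $f$ takes each of its values on half of this ball, a contradiction.

For *part b)* we use the same construction. All earlier gates are now constant on $U_{m-1}$, so $u_m=w_m\cdot x+\text{const}$ there. If $\nu$ is not a multiple of $w_m$, this function is either constant or nonconstant on $H$, as the construction requires. ∎

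**Remark:** Theorem 1 extends to recurrent nets in discrete time with clamped inputs and a fixed initial state. We assume that the net halts on every input, and that threshold units signal halting and the answer. Unrolling creates no new input vectors. Choose the balls so that the closure of $U_m$ lies in $U_{m-1}$. They then have a common point, on which the net halts after finitely many steps. The answer is therefore constant on some $U_m$. So Theorem 2 below also bounds the number of units of such nets, regardless of their running time.

### 2.2 Exact Computation of a Firing Decision

**Theorem 2** *Let $1\le k\le n/3$, $a=\lfloor 3k/2\rfloor$ and $B=\binom na\binom{n-a}a$.*

*a) Any net with purely exponential activation functions that agrees with $SD_{n,k}$ almost everywhere has at least $\sqrt{B/3}$ gates.*

*b) Any threshold circuit that agrees with $SD_{n,k}$ almost everywhere has at least $B/2$ gates.*

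**Proof:** For a set $Y$ of $m$ indices put

$$V(Y)=\max_t\sum_{i\in Y}\bigl(1-|t-x_i|\bigr).$$

The maximum is attained exactly at the medians of the values $x_i$, $i\in Y$. With $b=\lfloor m/2\rfloor$ this gives

$$V(Y)=m+(\text{sum of the $b$ smallest values})-(\text{sum of the $b$ largest values}).\tag{2}$$

The potential $P_x$ attains its maximum at one of the $x_i$, since it is convex between consecutive input values and decays outside their range.

We show that for any disjoint index sets $L,R$ of size $a$ there is a facet with normal $\mathbf 1_L-\mathbf 1_R$. Let $Y$ consist of $L\cup R$ and, if $k$ is odd, one further index. Then $|Y|=3k$. Put $q=\lfloor k/2\rfloor$ and $h=1/(10k-5q)$, so that $a=k+q$ and $kh\le 2/15$. Define $x^*$ as follows.

- *Outer indices:* $k$ members of $L$ get the value $h$, and $k$ members of $R$ get $2-h$.
- *Inner indices:* the other $q$ members of $L$ get $1-h/2$, and the other $q$ members of $R$ get $1+h/2$. The further index, if present, gets 1.
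- *Remote indices:* the remaining $n-3k$ indices are placed at $4,6,8,\dots$, in $\lceil n/k\rceil-3$ groups of size at most $k$.

The point $x^*$ lies in the interior of the domain. Its potential is $k+kh<\theta$ at an outer value and at most $k$ at a remote value. For $x$ near $x^*$, only inner indices $j$ can therefore have $P_x(x_j)\ge\theta$.

An inner value has distance less than 1 from all values of $Y$, and distance more than 1 from all others. Moreover some inner value is a median of $Y$. Hence for $x$ near $x^*$,

$$\max_{j\text{ inner}}P_x(x_j)=V(Y)=3k+\sum_{i\in L}x_i-\sum_{i\in R}x_i .$$

At $x^*$ this equals $k+(2k-q)h=\theta$. So we have found the desired facet.

There are $B$ such normals. They form $B/2$ opposite pairs and all have the same length. Theorem 1 now yields *part b)*.

For *part a)* we claim that a two-dimensional subspace contains at most 6 of the normals. Projection to a suitable pair of coordinates is injective on the subspace, so it contains at most 8 nonzero vectors from $\{0,\pm1\}^n$. If it contained 8 normals, these would include vectors $\nu,\nu',\nu+\nu',\nu-\nu'$. Their equal lengths would contradict the parallelogram law. Since normals come in pairs, the claim follows.

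By Theorem 1, a net with $s\geq2$ gates thus satisfies $B\le6\binom s2\le3s^2$. For $s=1$ we get $B\le2\le 3s^2$. ∎

For $k=\lceil2n/9\rceil$ we have $a=n/3+O(1)$, and Stirling's formula gives $B=\Theta(3^n/n)$. In this case all inputs lie in $[0,9]$.

Maass illustrates his bound with a neuron that has 10000 synapses and needs 6 simultaneous pulses in order to fire. He obtains 1663 hidden units for a partial function $\widetilde{ED}_n$. After a rescaling of time, our neuron with $k=5$ computes that function. To reproduce *all* decisions of this neuron, which is a stronger requirement, one needs by Theorem 2 at least

$$\sqrt{\tfrac13\tbinom{10000}{7}\tbinom{9993}{7}}\;>\;10^{24}$$

sigmoidal and threshold gates.

The square root in Theorem 2 cannot be removed. Sigmoidal gates can carry out exactly a meet-in-the-middle comparison in the manner of Horowitz and Sahni [4].

**Theorem 3**

*a) Consider a neuron with positive resting threshold and $n$ synapses, each of which receives one spike. Let the pulses be triangles with arbitrary signs, heights, delays and flank lengths. Whether the neuron fires can be decided exactly by a net of depth 5 with $O(n3^{n/2})$ sigmoidal and threshold gates. It can also be decided by a threshold circuit with $O(n3^n)$ gates.*

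*b) For fixed $k\ge2$ and $a=\lfloor3k/2\rfloor$, the function $SD_{n,k}$ can be computed by $O(n^a)$ sigmoidal and threshold gates, and also by $O(n^{2a})$ threshold gates.*

**Proof:** For a constant $M\ge0$ put $\varphi(y)=\sigma(y+M)-\sigma(y+M+1)$. This function is strictly increasing for $y\ge-M$, because $\sigma'$ is strictly decreasing on $[0,\infty)$. For a bit $z$ we have

$$z\cdot\varphi(y)=\sigma(y+M)-\sigma(y+M+z).\tag{3}$$

So two sigmoidal gates make the product $z\varphi(y)$ available to all later gates.

In *part a)* let $\theta$ be the threshold. If the potential has a positive maximum, it attains it at one of the $3n$ corners of the pulses. Fix one corner. Its time $t$ is an affine function of the input.

At time $t$ each pulse is on its first flank, on its second flank, or silent. A layer of $3n$ threshold gates compares $t$ with all corners. The indicator of each state of each pulse is an affine function of these gates.

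Split the synapses into two halves, whose contributions to the potential at time $t$ are $P'$ and $P''$. For each pattern $p$ of states of the first half, one threshold gate computes its indicator $z_p$. Whenever $z_p=1$, the value $P'$ equals a fixed affine function $A_p(x)$. Hence

$$\varphi(P')=\sum_pz_p\,\varphi(A_p(x)),$$

which by (3) costs $O(3^{n/2})$ gates. We obtain $\varphi(\theta-P'')$ in the same way.

Take $M$ larger than all possible values of $|P'|$ and $|\theta-P''|$. One threshold gate tests $\varphi(P')\ge\varphi(\theta-P'')$, which is equivalent to $P'+P''\ge\theta$. An OR over the $3n$ corners completes the net.

A threshold circuit uses instead the $3^n$ patterns $p$ of all synapses. For each of them it tests whether $z_p=1$ and $A_p(x)\ge\theta$.

For *part b)* note that $\max_tP_x(t)=\max_YV(Y)$. We first show that a smallest set $Y$ with $V(Y)\ge\theta$ has size $m\le3k$. Let $t$ be a median of $Y$, and let $\eta$ be the least of the terms $1-|t-x_i|$, $i\in Y$. Minimality gives $V(Y)-\eta<\theta$, so $\eta>0$. Consequently

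$$\Lambda(t-1-x_i)+\Lambda(t-x_i)+\Lambda(t+1-x_i)=1\qquad\text{for all }i\in Y .$$

Only proper subsets of $Y$ contribute at the times $t-1$ and $t+1$. By minimality each of these two contributions is below $\theta$. Summing over $Y$ gives $V(Y)>m-2\theta$, and hence $\eta>m-3\theta$. If $m\ge3k+1$, then $\eta>2/5$, and

$$V(Y)-\eta\ge(m-1)\eta>6k/5\ge\theta .$$

This is a contradiction.

We may replace $Y$ by $m$ inputs nearest to $t$. So it suffices to test (2) for runs of $m$ consecutive inputs in sorted order, where $k<m\le3k$. Let $r(i)$ be the rank of $x_i$, with ties broken by index. The ranks are affine functions of $\binom n2$ comparison gates.

Fix $m$, and put $b=\lfloor m/2\rfloor\le a$ and $M=0$. Consider a set $S$ of size $b$ and an index $i\in S$. With $O(1)$ gates we compute a bit $z_{S,i}$ that says whether the ranks of $S$ are $r(i)-b+1,\dots,r(i)$. Likewise $z'_{S,i}$ says whether they are $r(i),\dots,r(i)+b-1$. By (3), $O(n^b)$ gates provide all the sums

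$$X_i=\sum_{S\ni i}z_{S,i}\,\varphi\Bigl(m-\theta+\sum_{l\in S}x_l\Bigr),\qquad X'_j=\sum_{S\ni j}z'_{S,j}\,\varphi\Bigl(\sum_{l\in S}x_l\Bigr).$$

Some run of length $m$ has $V\ge\theta$ if and only if some pair $i,j$ satisfies

$$r(i)\ge b,\qquad r(j)\le n-b+1,\qquad r(j)-r(i)=m-2b+1,\qquad X_i\ge X'_j .$$

This test takes $O(n^2)$ further gates.

A threshold circuit treats each pair of sets $S,S'$ of size $b$ separately. It checks through the ranks that they are the lower and upper part of a run of length $m$, and it compares (2) with $\theta$ directly. This takes $O(1)$ gates per pair. ∎

**Remark:** Theorem 2 needs both exactness and its restriction on the activation functions. Since $\Lambda(y)=\pi(y+1)-\pi(y)$, a net with $O(n^2)$ linear saturated and threshold gates computes all $P_x(x_j)$, and hence $SD_{n,k}$.

Furthermore $\Lambda(y)=z(1+y)+z'(1-y)$, where $z$ and $z'$ are the indicators of $[-1,0)$ and $[0,1)$. As $\delta\to0$, the expression $z(\varphi(\delta y)-\varphi(0))/(\delta\varphi'(0))$ tends uniformly to $zy$, and similarly for $z'$. So $O(n^2)$ sigmoidal and threshold gates suffice if $\max_tP_x(t)$ is promised to keep any fixed positive distance from $\theta$.

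### 2.3 Computation of Functions with a Gap

The element distinctness function of [7] has an unbounded domain and a gap of width 1. We now prove an exponential separation in that format, with a small network in place of a single neuron. We admit *non-leaky* neurons, which fire at most once and have the ramps $\pm\max(0,t)$ as response functions (as in [10]).

Call an activation function *saturating* if it has the following two properties.

- On each side of every real point $c$ it is locally given by a convergent power series in $y-c$.
- Near each of $\pm\infty$ it is given by a convergent power series in $e^{-|y|}$.

This class contains $\sigma$, $\tanh$, $\pi$ and the threshold function. It also contains every piecewise polynomial function with finitely many pieces whose two unbounded pieces are constant.

Our function is built from iterated tent maps, a device used for depth separations by Telgarsky [14]. Fix a transcendental number $\tau$. For $k=1,\dots,N$ let $p_k\in(\frac13,\frac23)$ be a rational multiple of $\tau^{2^{k-1}}$, and put

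$$T_k(\beta)=\min\Bigl(\frac{\beta}{p_k},\frac{1-\beta}{1-p_k}\Bigr).$$

Let $Z$ be the set of zeros of $T_N\circ\dots\circ T_1$ in $[0,1]$. These are the endpoints of the $2^{N-1}$ linear pieces of $T_{N-1}\circ\dots\circ T_1$. The distances between neighbouring points of $Z$ are therefore

$$\prod_{k\in S}p_k\prod_{k<N,\ k\notin S}(1-p_k),\qquad S\subseteq\{1,\dots,N-1\}.\tag{4}$$

For $y\ge1$ and $y\le x\le2y$ define the *ratio detection function*

$$RD_N(x,y)=\begin{cases}1,&\text{if }x=(1+\beta)y\text{ for some }\beta\in Z\\0,&\text{if }|x-(1+\beta)y|\ge1\text{ for all }\beta\in Z\\\text{arbitrary},&\text{else.}\end{cases}$$

A threshold circuit computes it with $2|Z|+1=2^N+3$ gates.

**Theorem 4**

*a) A feedforward network of $3N+2$ spiking neurons with ramp and triangular responses computes $RD_N$ from input spikes at times $0$, $x$ and $y$.*

*b) Any net with saturating activation functions that computes $RD_N$ has more than $2^{N/4}$ gates.*

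**Proof:** For *part a)* we use two kinds of non-leaky neurons, both with threshold $\eta=3^{-N}/10$.

The first kind receives spikes at times $0$, $y$ and $t'\ge y$. Its potential is

$$-(\alpha+\kappa-1)\,t+\kappa\max(0,t-y)+\alpha\max(0,t-t'),$$

where $\kappa\ge0$ and $\alpha+\kappa\ge1$. If $\alpha t'+\kappa y\ge t'$, the potential is at most 0 at the times $0,y,t'$, and hence on $[0,t']$. The neuron then fires at time $\alpha t'+\kappa y+\eta$.

The second kind receives two excitatory ramps of slope 1. It fires at most $\eta$ after the earlier of its two input spikes.

Put $\beta_0=x/y-1$ and $\beta_k=T_k(\beta_{k-1})$. Starting from $t_0=x$, we produce spikes at times $t_k$ with

$$|t_k-(10^k+\beta_k)y|\le(3^k-1)\eta .\tag{5}$$

Stage $k$ uses two neurons of the first kind with $t'=t_{k-1}$. They realize the linear forms

$$10^ky+\frac{t'-10^{k-1}y}{p_k}\qquad\text{and}\qquad10^ky+\frac{(10^{k-1}+1)y-t'}{1-p_k}.$$

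In both forms $|\alpha|<3$ and $\kappa\ge7$. By (5) for $k-1$ we have $y\le t'\le(10^{k-1}+1)y+0.1$, and both forms are at least $10^ky-0.3>t'$. So the conditions above hold.

A neuron of the second kind receives these two spikes, and we let $t_k$ be its firing time. The error is multiplied by at most 3 and increased by at most $2\eta$. This proves (5).

One more neuron of the first kind, with $\alpha=0$ and $t'=y$, fires at time $10^Ny+\eta$. Its distance from $t_N$ differs from $\beta_Ny$ by at most $0.1$. If $RD_N=1$, then $\beta_N=0$. If $RD_N=0$, then $\beta_Ny\ge1$, because every linear piece of $T_N\circ\dots\circ T_1$ has a zero at one end and slope at least 1 in absolute value.

An output neuron with two pulses $\Lambda(t-1)$ and threshold $3/2$ fires exactly if the two spikes are at most $1/2$ apart. It therefore computes $RD_N$.

For *part b)* let $W\subset\mathbf R^2$ be the span over $\mathbf Q$ of the input vectors $w_1,\dots,w_s$. We claim:

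> If $d\in\mathbf R^2$ is orthogonal to no nonzero vector of $W$, then for some $\rho_0$ the output of the net is constant on the strip $\{\rho d+\xi':\rho\ge\rho_0,\ |\xi'|\le1\}$.

The proof is a dominant-monomial argument, of the kind known from logarithmic limit sets [2]. For each $w_j\ne0$ choose $v_j=\pm w_j$ with $v_j\cdot d>0$. Let $\mathcal A$ consist of the functions of $\xi$ that, far out on the strip, are given by a convergent real power series in the quantities $e^{-v_j\cdot\xi}$. These quantities tend to 0. The class $\mathcal A$ is closed under sums and products. It is also closed under substitution of a member into a function that is analytic at the limit of that member.

Far out on the strip, each member of $\mathcal A$ is identically zero or has a constant nonzero sign. To see this, collect its monomials into terms $c_ve^{-v\cdot\xi}$ with $v\in W$. Only finitely many monomials have $v\cdot d$ below any given bound, and different $v$ have different values $v\cdot d$. If all $c_v$ vanish, so does the function. Otherwise take the $v$ with $c_v\ne0$ for which $v\cdot d$ is least. Taylor's estimate for the monomials of high degree shows that the function equals $c_ve^{-v\cdot\xi}(1+o(1))$, uniformly on the strip.

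By induction every $g_j$ belongs to $\mathcal A$.

- If $w_j\ne0$, then $u_j$ tends to $+\infty$ or to $-\infty$, and $|u_j|$ is $v_j\cdot\xi$ plus a member of $\mathcal A$. So $e^{-|u_j|}\in\mathcal A$, and the expansion of $\gamma_j$ at infinity applies.
- If $w_j=0$, then $u_j\in\mathcal A$. Eventually $u_j$ equals its limit or stays on one side of it. So $g_j$ is constant, or a one-sided expansion of $\gamma_j$ applies.

Thus $g_s-\Theta\in\mathcal A$, which proves the claim.

Let $\beta\in Z$ and $d=(1+\beta,1)$. For large $\rho$, the function $RD_N$ has value 1 at $\rho d$ and value 0 at one of the points $\rho d\pm(1,0)$. By the claim, $W$ contains a vector

$$\omega_\beta=a_\beta\cdot(1,-1-\beta)\qquad\text{with }a_\beta\neq0 .$$

We finish by counting dimensions over $\mathbf Q$, in the spirit of Shoup and Smolensky [9]. The set $Z$ lies in the infinite field $K=\mathbf Q(\tau)$. Choose a $K$-linear map $\mathbf R\to K$ that sends none of the finitely many $a_\beta$ to 0, and apply it to both coordinates of all vectors. This preserves the form of the $\omega_\beta$ and their rational dependence on the $w_j$. So we may assume that all $w_j$ lie in $K^2$. We have

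$$\beta-\beta'=\frac{\det(\omega_\beta,\omega_{\beta'})}{a_\beta a_{\beta'}} .$$

The numerators lie in the $\mathbf Q$-span of the $\binom s2$ numbers $\det(w_i,w_j)$. The denominators lie in the $\mathbf Q$-span of the $\binom{s+1}2$ products of first coordinates of the $w_j$.

View the elements of $K$ as rational functions of $\tau$, and consider their orders of vanishing at $\tau=0$. Elements of different orders are linearly independent over $\mathbf Q$. Hence the nonzero differences $\beta-\beta'$ have at most $\binom s2\binom{s+1}2\le s^4/4$ different orders.

On the other hand the differences (4) have the $2^{N-1}$ different orders $\sum_{k\in S}2^{k-1}$. It follows that $s^4\ge2^{N+1}$. ∎

Theorem 4 uses the unbounded domain, pulses that do not decay, and exactly tuned weights in the spiking network. Neither Theorem 2 nor Theorem 4 gives a lower bound for boolean inputs.
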